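# Optimal Linear Synopses for Pipelined Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query optimizer orders selections using a summary of the data, and the selections may be correlated in ways the summary does not record. We determine how good an ordering can be guaranteed from a *linear synopsis*, that is, from the exact averages of a fixed list of functions of a record. Suppose a query consists of $n$ out of $N\ge n^2$ arbitrarily correlated predicates, with processing costs in $[1,\Delta]$. We show that for $1\le d\le\sqrt n$, the best worst-case approximation ratio attainable with a linear synopsis of size $N^d$ is $\Theta(n\cdot\min\{1,\sqrt\Delta/d^2\})$. The upper bound uses only the joint selectivities of at most $d$ predicates, and a greedy algorithm whose running time is polynomial in their number. The lower bound holds for every linear synopsis and every randomized optimizer. We also consider a synopsis designed for a single continuous query with uniform costs. There, for sizes $M$ above a fixed polynomial in $n$, the best ratio is $1+\sqrt n/\log^2M$ up to a factor $O(\log^3 n)$.

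## 1 Motivation

A conjunction of selection conditions is usually evaluated as a pipeline of filters, with each record leaving the pipeline at the first filter that drops it. Munagala, Babu, Motwani, and Widom [12] formulated the choice of the cheapest ordering as the *pipelined set cover* problem. They proved that the greedy algorithm is a 4-approximation for arbitrary correlations and processing costs. This extends the uniform-cost result of Feige, Lovász, and Tetali [5], who also showed that a better constant is NP-hard to achieve.

This guarantee assumes that the optimizer can consult the data while it plans. The greedy algorithm needs only $O(n^2)$ selectivities for $n$ filters, but these involve up to $n$ filters at a time, and which ones it needs depends on earlier answers. The implementation in [2] obtains them by sampling during execution. A conventional optimizer relies instead on statistics collected beforehand.

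For example, suppose a mail server applies $n$ tests of unit cost, each of which rejects half of the messages. Suppose $n-1$ of the tests reject the same half and the remaining test rejects the other half. The best pipeline costs $3/2$ per message. An optimizer that knows only the individual selectivities cannot find the exceptional test, and pays about $n/4$. Pairwise selectivities would expose that test immediately.

Much work on query optimization follows the route this example suggests: keep statistics on pairs or small groups of columns [7], and combine them in a consistent model [11]. Particular summaries are known to fail on particular correlated inputs [16]. Ordering under uncertain selectivities has been studied for independent filters, with joint selectivities left as future work [1]. To our knowledge, the underlying question has remained open. How much plan quality does a given amount of information about correlations buy, and which statistics should be kept?

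## 2 Our Contribution

We answer this question for *linear synopses*. A linear synopsis of size $M$ stores the exact averages of $M$ real functions of a record, where the functions are fixed before the data is seen. Examples are joint selectivities, histograms with fixed buckets, and any fixed set of wavelet or Fourier coefficients. The optimizer may process these numbers in any way, so our lower bounds also apply to every model fitted to them. Random samples and synopses whose structure depends on the data are outside the model. All ratios are worst-case over the data.

### 2.1 Ad Hoc Queries

Suppose the synopsis must serve every query formed from $n$ out of $N\ge n^2$ predicates, with costs in $[1,\Delta]$. For a constant $a>0$, define

$$R_a(n,d,\Delta)=\min\Big\{n,\ 1+\frac{n\sqrt\Delta}{d^2}\,2^{-ad^2/n}\Big\}.$$

We show that there are absolute constants $a$ and $A$ with the following properties for $1\le d\le n/576$.

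- The joint selectivities of at most $d$ predicates, which form a synopsis of size at most $N^d$, give ratio $O(R_a(n,d,\Delta))$ (Theorem 2).
- Every linear synopsis of size at most $N^d$ has ratio $\Omega(R_A(n,d,\Delta))$ (Theorem 4).

For $d\le\sqrt n$ the two bounds agree up to a constant factor, and the best ratio is

$$\Theta\big(n\cdot\min\{1,\sqrt\Delta/d^2\}\big).$$

So no linear synopsis does asymptotically better than ordinary joint selectivities in this range. Sorting the filters by cost, with no statistics at all, already gives ratio $n$. A synopsis of polynomial size improves on this by only a constant factor, and a cost spread of $d^4$ cancels the benefit of a synopsis of size $N^d$. For uniform costs a constant ratio requires $d=\Omega(\sqrt n)$. Conversely, $d=O_\epsilon(\sqrt n)$ recovers the ratio $4+\epsilon$ (Theorem 1).

### 2.2 Continuous Queries

In a stream processor the query is registered before the data arrives, so the synopsis can be designed for it. For uniform costs we show that this changes the answer by a polynomial factor. With size $M$ above a fixed polynomial in $n$, the best ratio of a randomized optimizer lies between $\Omega(\sqrt n/\log^2M)$ and $O(1+\sqrt n\log^3n/\log^2M)$ (Theorem 5). Polynomial size gives ratio $O(\sqrt n)$. The size needed for a constant ratio is exponential in $n^{1/4}$, up to logarithmic factors in the exponent.

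### 2.3 Techniques

The closest earlier work concerns estimation. Linial and Nisan [10] showed that, for $d\le\sqrt n$, the intersections of at most $d$ of $n$ sets determine the size of their union within a factor $\Theta(n/d^2)$. Additive bounds appear in [4, 8], and were used to summarize databases in [15]. Klivans and Sherstov [9] showed that a linear space approximating all disjunctions has dimension $2^{\Omega(\sqrt n)}$. Limits on optimizing coverage from randomly sampled values appear in [3].

The additive bounds imply that the greedy algorithm can be simulated once $d$ is of order $\sqrt{n\log(n\Delta)}$. Estimation bounds do not determine the quality of plans below that point. The cost of a pipeline depends on the complements of unions, which can be very small, and an optimizer may find a good plan without being able to estimate its cost.

Our algorithm discounts a record according to the number of chosen filters that drop it, instead of discarding it. The discount is close to a low-degree polynomial in *relative* error. Potentials that depend on the number of times an element is covered were used by Filmus and Ward [6]. Our analysis combines such a potential with the area argument of [5] and the approximate greedy rule of [12].

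Our lower bound starts from a signed measure in the style of Špalek's dual polynomial [14]. The main step turns it into many relations that have identical statistics and no common good plan. We extend the bound to all linear synopses with a variant of Sherstov's pattern matrix method [13].

### 2.4 Organization

- Section 3 defines the model and proves two lemmas used throughout.
- Section 4 presents the polynomial greedy algorithm, and Section 5 completes it for nonuniform costs.
- Section 6 proves the lower bound for joint selectivities, and Section 7 extends it to all linear synopses.
- Section 8 treats continuous queries.

## 3 Preliminaries

There are $n$ filters with costs $c_i\in[1,\Delta]$. A *record* is a vector $x\in\{0,1\}^n$, where $x_i=1$ means that filter $i$ drops it, and $|x|=\sum_ix_i$. The data is a distribution $\mu$ on records. For any finite measure $\mu$ we write $\mu[f]=\sum_x\mu(x)f(x)$.

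For an ordering $\pi$, let $T_\pi(x)$ be the total cost of the filters up to and including the first one that drops $x$, or of all filters if none does. The cost of $\pi$ is $\mu[T_\pi]$, and $OPT=OPT(\mu)$ is the minimum cost. Sorting by cost is an $n$-approximation, since a dropped record then pays at most $n$ times the cost of the cheapest filter that drops it.

The *order-$d$ statistics* of $\mu$ are the selectivities of all sets of at most $d$ filters. Knowing them is equivalent to knowing $\mu[f]$ for all polynomials $f$ of degree at most $d$.

In the *ad hoc* setting, the data is an arbitrary distribution on $\{0,1\}^N$. A synopsis is a list of $M$ real functions on $\{0,1\}^N$, and a query specifies $n$ coordinates and their costs. An optimizer receives the query and the $M$ averages, and outputs a possibly random ordering. Its *ratio* is the supremum, over queries and data, of its expected cost divided by $OPT$. In the *continuous* setting, $N=n$ and there is one query, with unit costs.

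Our algorithms use the data only through *scores* of the form $\mu[x_if(x)]$. The record $x=0$ does not affect any score and costs the same in every ordering. We therefore delete it from $\mu$, without renormalizing, whenever we analyze an algorithm.

For these analyses we fix an optimal ordering. Let $T_i$ be the cost of its prefix ending at filter $i$, let $o(x)$ be its first filter that drops $x$, and let $T(x)=T_{o(x)}$. Then $\mu[T]=OPT$, and so $\mu(T>\tau)\le OPT/\tau$.

**Lemma 1.** *(a) For $L\ge1$ and $0<\epsilon\le1/2$, there is a polynomial $p$ of degree at most $\sqrt L\ln(2/\epsilon)$ such that $1-\epsilon\le(1+y)p(y)\le1+\epsilon$ for all $y\in[0,L]$.*

*(b) For an integer $L\ge1$ and $0<\eta\le1$, there is a polynomial $q\ge0$ of degree $O(\min\{L,\sqrt{L\log(2/\eta)}\})$ such that $q(0)=1$ and $\sum_{h=1}^Lq(h)\le\eta$.*

*Proof.* Part (a) is the classical Chebyshev construction. Let $C_m$ be the Chebyshev polynomial of degree $m=\lceil\sqrt L\ln(2/\epsilon)\rceil$, and set

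$$p(y)=\frac1{1+y}\Big(1-\frac{C_m(1-2y/L)}{C_m(1+2/L)}\Big).$$

The bracket vanishes at $y=-1$, so $p$ is a polynomial of degree $m-1$. On $[0,L]$ we have $|C_m(1-2y/L)|\le1$, while $C_m(1+2/L)\ge\frac12(1+2/\sqrt L)^m\ge\frac12e^{m/\sqrt L}\ge1/\epsilon$.

For (b) we use the following result of Buhrman, Cleve, de Wolf, and Zalka [4], in its symmetrized form. For $0<\gamma\le1/3$ there is a polynomial $v$ of degree $O(\min\{L,\sqrt{L\log(1/\gamma)}\})$ with $v(0)=1$ and $|v(h)|\le\gamma$ for $h=1,\dots,L$. Such a polynomial can be found by linear programming. Take $\gamma=\sqrt\eta/3$, take $p$ from (a) with $\epsilon=1/2$, and let $q=(vp/p(0))^2$. Then $q(h)\le\eta/(1+h)^2$ for $h=1,\dots,L$. ∎

The next lemma is the area argument of [5] in the form we need.

**Lemma 2.** *Let $f\ge0$ be nonincreasing and integrable on $(0,\infty)$, let $K>0$, and let $\Phi_0,\dots,\Phi_s\ge0$. Suppose that for each $u<s$ there are $\lambda_u\ge0$ and $b_u>0$ with*

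$$\Phi_u-\Phi_{u+1}\ge\lambda_ub_u,\qquad \Phi_u\le K\lambda_u\tau+f(\tau)\quad\text{for all }\tau>0.$$

*Then $\sum_{u<s}b_u\Phi_u\le4K\int_0^\infty f$.*

*Proof.* Consider a step with $\Phi_u>0$. Then $\lambda_u>0$, because $f$ tends to zero. At $\tau_u=\Phi_u/(2K\lambda_u)$ we have $f(\tau_u)\ge\Phi_u/2$. The rectangles $(0,\tau_u]\times(\Phi_{u+1}/2,\Phi_u/2]$ are therefore disjoint and lie under the graph of $f$. Finally, $b_u\Phi_u\le2K\tau_u(\Phi_u-\Phi_{u+1})$, which is $4K$ times the area of rectangle $u$. ∎

## 4 Polynomial Greedy Algorithm

Fix an integer $D\ge1$ and $0<\epsilon\le1/2$. Take $p$ from Lemma 1(a) with $L=D/\epsilon$, and define

$$w(h)=(1+h/\epsilon)^{-5},\qquad \tilde w(h)=p(h/\epsilon)^5.$$

On $[0,D]$ we have $(1-\epsilon)^5w\le\tilde w\le(1+\epsilon)^5w$.

The algorithm makes $D$ picks $i_0,\dots,i_{D-1}$, *with repetition allowed*. Let $h_u(x)=\sum_{v<u}x_{i_v}$. Pick $i_u$ is the filter that maximizes

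$$\mu[x_i\,\tilde w(h_u)]/c_i.$$

These scores require statistics of order $O(\sqrt{D/\epsilon}\log(1/\epsilon))$. The pipeline begins with the picks in order, with repeats skipped. A repeated pick serves only to reduce the weight of records that are already dropped.

We analyze the algorithm with the potential $\Phi_u=\mu[\phi(h_u)]$, where $\phi(h)=\sum_{k\ge h}w(k)$. We have $1\le\phi(0)\le1+\epsilon$. For $h\ge1$, comparison with an integral gives

$$\phi(h)\le w(h)\Big(1+\frac{h+\epsilon}4\Big)\le2h\,w(h)\le2\epsilon^5h^{-4}.\tag{1}$$

Let $\lambda_u=\max_i\mu[x_iw(h_u)]/c_i$ and $\sigma=((1-\epsilon)/(1+\epsilon))^5$. The choice of $i_u$ ensures that

$$\Phi_u-\Phi_{u+1}=\mu[x_{i_u}w(h_u)]\ge\sigma\lambda_uc_{i_u}.\tag{2}$$

We next compare $\Phi_u$ with the optimal solution. Fix $\tau>0$. Set $\gamma_i=1+\epsilon+2\epsilon\sqrt{\tau/T_i}$ if $T_i\le\tau$, and $\gamma_i=0$ otherwise. Let $F(y)=2\epsilon y^2$ for $y\le1$, and $F(y)=1+\epsilon$ for $y>1$. We claim that for every record $x$ and integer $h\ge0$,

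$$\phi(h)\le w(h)\,\gamma_{o(x)}+F(T(x)/\tau).\tag{3}$$

Write $T=T(x)$. There are four cases.

**Case 1:** If $T>\tau$, then $\phi(h)\le1+\epsilon=F(T/\tau)$.

**Case 2:** If $T\le\tau$ and $h=0$, then $\phi(0)\le1+\epsilon\le w(0)\gamma_{o(x)}$.

**Case 3:** If $T\le\tau$ and $1\le h\le\epsilon\sqrt{\tau/T}$, then (1) gives $\phi(h)\le2hw(h)\le w(h)\gamma_{o(x)}$.

**Case 4:** If $T\le\tau$ and $h>\epsilon\sqrt{\tau/T}$, then (1) gives $\phi(h)\le2\epsilon(T/\tau)^2=F(T/\tau)$.

Since $\sum_{i:T_i\le\tau}c_i/\sqrt{T_i}\le\int_0^\tau y^{-1/2}dy=2\sqrt\tau$, we have $\sum_i\gamma_ic_i\le(1+5\epsilon)\tau$. Summing (3) over the records with $h=h_u(x)$ gives

$$\Phi_u\le\sum_i\gamma_i\,\mu[x_iw(h_u)]+f(\tau)\le(1+5\epsilon)\lambda_u\tau+f(\tau),$$

where $f(\tau)=\mu[F(T/\tau)]$. The function $f$ is nonincreasing and has integral $(1+3\epsilon)OPT$. By (2), Lemma 2 applies with rates $\sigma\lambda_u$ and $K=(1+5\epsilon)/\sigma$. Hence

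$$\sum_{u<D}c_{i_u}\Phi_u\le\alpha\cdot OPT,\qquad\alpha=\frac{4(1+5\epsilon)(1+3\epsilon)}\sigma=4+O(\epsilon).\tag{4}$$

The records that survive the first $u$ picks have weight at most $\Phi_u$, so the picks cost at most $\alpha\cdot OPT$. Since $c_i\ge1$ and $\Phi_u$ is nonincreasing, (4) also gives

$$\Phi_D\le\alpha\cdot OPT/D.\tag{5}$$

For uniform costs, append the remaining filters in any order. They cost at most $n\Phi_D$, so the ratio is at most $\alpha(1+n/D)$. Taking $D=\lceil n/\epsilon\rceil$, we have proved:

**Theorem 1.** *For uniform costs and $0<\epsilon\le1/2$, the polynomial greedy algorithm is a $(4+O(\epsilon))$-approximation that uses only statistics of order $O(\sqrt n\,\epsilon^{-1}\log(1/\epsilon))$.*

## 5 Nonuniform Costs

Appending the remaining filters arbitrarily would lose a factor of $\Delta$. We now reduce this loss to $\sqrt\Delta$.

An *envelope* of a partial pipeline is a polynomial $W$ that is nonnegative on all records and at least 1 on the records that survive it. Run the algorithm of Section 4 with $\epsilon=1/2$; we call this the *first stage*. By (4) it costs $O(OPT)$. By (5), its envelope $W=32\tilde w(h_D)$ satisfies

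$$\deg W=O(\sqrt D),\qquad W\le243,\qquad \mu[W]=O(OPT/D).\tag{6}$$

### 5.1 Shrinking the Envelope

Let $\nu$ be a measure of total weight $\|\nu\|$ on records with $1\le|x|\le L$. Take $q$ from Lemma 1(b) with parameters $L$ and $\eta$.

List all $n$ filters greedily, without repetition. At step $u=0,\dots,n-1$, choose the filter $i_u$ that maximizes $\nu[x_iq(h_u)]/c_i$, where $h_u(x)$ now counts the earlier filters of this list that drop $x$. Define

$$g_u=\nu[x_{i_u}q(h_u)],\qquad G_u=\sum_{v\ge u}g_v,\qquad r_u=\nu(h_u=0).$$

Let $s$ be the first index with $G_s\le2\eta G_0$. It exists because $G_n=0$, and it can be computed from the scores.

**Lemma 3.** *We have $\sum_{u<s}c_{i_u}r_u\le16\,\nu[T]$ and $r_s\le\nu[q(h_s)]\le5\eta\|\nu\|$.*

*Proof.* Per unit of weight, a record with $h_u=0$ contributes between $1$ and $1+\eta$ to $G_u$, and any other record contributes at most $\eta$. Thus $r_u\le G_u\le r_u+\eta\|\nu\|$. In particular, $\|\nu\|\le G_0\le2\|\nu\|$. For $u<s$ we have $G_u>2\eta\|\nu\|$, and hence $G_u\le2r_u$.

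Let $\lambda_u=g_u/c_{i_u}$. Each filter $i$ drops weight at most $\lambda_uc_i$ among the records with $h_u=0$. Summing over the filters with $T_i\le\tau$ gives $r_u\le\lambda_u\tau+\nu(T>\tau)$. Lemma 2, with potential $G_u$, $K=2$, and $f(\tau)=2\nu(T>\tau)$, proves the first claim.

For the second claim, $r_s\le\nu[q(h_s)]\le r_s+\eta\|\nu\|\le2\eta G_0+\eta\|\nu\|\le5\eta\|\nu\|$. ∎

The optional *second stage* applies this procedure to $\nu=W\mu$ with $L=n$, and appends the first $s$ filters of the list, skipping any already applied. By (6) and Lemma 3, it costs $O(OPT)$. The new envelope is $Wq(h_s)$, and $\mu[Wq(h_s)]=O(\eta\cdot OPT/D)$.

### 5.2 Completing the Pipeline

**Lemma 4.** *Let $W$ be an envelope of a partial pipeline, let $\omega=\mu[W]$, and let $D\le n$ be a positive integer. Using statistics of order $\deg W+O(\sqrt D)$, we can complete the pipeline at additional cost $O\big(n\sqrt{\Delta\,\omega\,OPT/D}\big)$.*

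*Proof.* For $k\ge0$, let $\Delta_k=\Delta/2^k$, and let class $k$ consist of the filters with cost in $(\Delta_k/2,\Delta_k]$. Take $q$ from Lemma 1(b) with $L=D$ and $\eta=1$.

We build one list for each nonempty class. Its first $D$ entries, or all of them if the class is smaller, are chosen greedily without repetition to maximize $\mu[Wx_iq(h)]$. Here $h(x)$ counts the earlier entries of the same list that drop $x$. The rest of the class follows in any order.

The winning scores of a list sum to at most $2\omega$. Consider the records that survive the partial pipeline and the first $u$ entries of list $k$, where $1\le u\le D$. Each filter of class $k$ drops weight at most $2\omega/u$ of these records, since that weight is at most each of the first $u$ winning scores.

Let $X_k$ be the set of survivors of the partial pipeline for which $o(x)$ is in class $k$. Let $r_k(u)$ be the weight of the records in $X_k$ that pass the first $u$ entries of list $k$. It is zero once the list is exhausted. At most $2\tau/\Delta_k$ filters of class $k$ have $T_i\le\tau$. So for $u\ge1$ and $u'=\min\{u,D\}$,

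$$r_k(u)\le\min_{\tau>0}\Big(\frac{2\tau}{\Delta_k}\cdot\frac{2\omega}{u'}+\frac{OPT}\tau\Big)=4\sqrt{\frac{\omega\,OPT}{\Delta_ku'}}.$$

Also, $r_k(0)\le\min\{\omega,2\,OPT/\Delta_k\}\le\sqrt{2\omega\,OPT/\Delta_k}$. Since $D\le n$,

$$\sum_{u=0}^{n-1}r_k(u)\le16\,n\sqrt{\frac{\omega\,OPT}{\Delta_kD}}.\tag{7}$$

We now merge the lists. Give entry $u\ge1$ of list $k$ the key $u\Delta_k2^{k/4}$, and append the filters in order of their keys, skipping those already applied. The filters with key at most $y$ have total cost at most $\sum_ky2^{-k/4}\le7y$. A record of $X_k$ whose first dropping entry in list $k$ is entry $u$ therefore pays at most $7u\Delta_k2^{k/4}$. By (7), the additional cost is at most

$$\sum_k7\Delta_k2^{k/4}\sum_ur_k(u)\le112\,n\sqrt{\frac{\Delta\,\omega\,OPT}D}\ \sum_{k\ge0}2^{-k/4}.\qquad∎$$

We now choose the parameters for a given order $d$. The first stage followed by Lemma 4 has ratio $O(n\sqrt\Delta/D)$, and uses order at most $C_0\sqrt D$ for an absolute constant $C_0$. Let $C_1$ be a sufficiently large constant.

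- If $d<C_0$, sorting by cost gives ratio $n=O(n\sqrt\Delta/d^2)$.
- If $C_0\le d\le C_1\sqrt n$, take $D=\min\{n,\lfloor(d/C_0)^2\rfloor\}$. The ratio is $O(n\sqrt\Delta/d^2)$.
- If $d>C_1\sqrt n$, take $D=n$ and include the second stage with $\eta=2^{-4ad^2/n}$. The order used is $O(\sqrt n+\sqrt a\,d)$, which is at most $d$ for a small constant $a$. The ratio is $O(1+\sqrt{\Delta\eta})$, and $\sqrt\eta=O((n/d^2)2^{-ad^2/n})$.

In each case we sort by cost instead if the bound exceeds $n$. Every score is evaluated by expanding a multilinear polynomial of degree at most $d$. We have therefore shown:

**Theorem 2.** *There is a constant $a>0$ such that, for $1\le d\le n$ and costs in $[1,\Delta]$, a deterministic algorithm achieves ratio $O(R_a(n,d,\Delta))$ from the exact order-$d$ statistics. It uses a number of arithmetic operations polynomial in the number of these statistics.*

## 6 Lower Bound for Joint Selectivities

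We construct relations in which some records are dropped by a single expensive filter. That filter belongs to one of many blocks, and the statistics do not reveal which block.

### 6.1 A Signed Measure

Fix integers $\ell,r\ge1$ such that $t=4\ell r^2\le n/2$. Write $\delta_k$ for the unit mass at $k$, and define

$$\psi_1=\sum_{k=-r}^r(-1)^k\frac{\binom{2r}{r+k}}{\binom{2r}r}\cdot\frac{\delta_{4k^2}-\delta_1}{1-4k^2}.$$

If $Q$ is a polynomial of degree at most $r$, then $(Q(4k^2)-Q(1))/(1-4k^2)$ is a polynomial in $k$ of degree less than $2r$. Its finite difference of order $2r$ vanishes, so $\psi_1[Q]=0$. Also, $\psi_1(0)=1$, and the total absolute mass of $\psi_1$ is at most $2\sum_{k\in\mathbb Z}|1-4k^2|^{-1}=4$.

Let $\psi$ be the $\ell$-fold convolution of $\psi_1$. It is supported on $\{0,\dots,t\}$, and

$$\psi(0)=1,\qquad\sum_k|\psi(k)|\le4^\ell,\qquad\psi[Q]=0\ \text{ whenever }\deg Q\le\ell r.\tag{8}$$

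The last property holds because each monomial of $Q(k_1+\dots+k_\ell)$ has degree at most $r$ in some variable.

### 6.2 Distributions on a Block

For $z\in[0,1]$ we define three distributions on a block of $s$ filters.

- Under $I_z$, the filters drop the record independently, each with probability $z$.
- Under $I_z^+$, one uniformly random filter drops the record, and the others behave as in $I_z$.
- Under $P_z$, we first choose a size $g$, with probability $1/(g(g+1))$ for $1\le g<s$ and probability $1/s$ for $g=s$. We then choose $\lfloor s/g\rfloor$ disjoint clusters of $g$ filters uniformly at random. Independently for each cluster, with probability $z$ all its filters drop the record. No other filter drops it.

Under each distribution, the expectation of $\prod_{i\in S}x_i$ is a polynomial in $z$ of degree at most $|S|$. The clusters give $P_z$ a tail heavy enough to dominate $I_z^+$, which will keep our relations nonnegative.

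**Lemma 5.** *For $z>0$ and $\lambda=sz$, we have $I_z\le2P_z$ and $I_z^+\le82\max\{1,1/\lambda\}P_z$ pointwise.*

*Proof.* The first claim holds because $g=1$ with probability at least $1/2$. All three distributions are symmetric in the filters, so for the second claim it suffices to compare the probabilities of exactly $h$ drops. We have $I_z^+(h)=(h/\lambda)I_z(h)$. If $h\le6\lambda$, this is at most $12P_z(h)$.

Suppose $h>6\lambda$. Then

$$I_z^+(h)\le\frac h\lambda\Big(\frac{e\lambda}h\Big)^h\le e\,2^{1-h}.$$

Under $P_z$, there are exactly $h$ drops if $g=h$ and exactly one of the $u=\lfloor s/h\rfloor$ clusters drops the record. Since $\lambda/(2h)\le uz\le1/6$,

$$P_z(h)\ge\frac{uz(1-z)^{u-1}}{h(h+1)}\ge\frac\lambda{3h^2(h+1)}.$$

Finally, $h^2(h+1)2^{1-h}\le10$ for every integer $h\ge1$, and $30e<82$. ∎

### 6.3 The Hard Relations

Give $t$ filters cost 1 and the other $n-t$ filters cost $\Delta$. We call them cheap and expensive, even if $\Delta=1$. Let $s=\lceil t/\sqrt\Delta\rceil\le t$. Form $m=\lfloor(n-t)/s\rfloor$ blocks of $s$ expensive filters, so that $ms\ge n/4$. The leftover filters never drop a record.

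Set $\gamma_0=1$, and $\gamma_k=82(t/s)|\psi(k)|$ for $1\le k\le t$. With $z=k/t$, define the following measure on a block:

$$Q_k=\gamma_kP_z+\psi(k)\,(I_z^+-I_z).$$

We have $Q_0=I_0^+$. For $k\ge1$ we have $sz\ge s/t$, so Lemma 5 shows that $Q_k\ge0$. The total weight of $Q_k$ is $\gamma_k$.

Let $U_k$ be the distribution in which a uniformly random set of exactly $k$ cheap filters drops the record. For $j=1,\dots,m$, define

$$\mu_j=\sum_{k=0}^tU_k\otimes(Q_k\text{ on block }j)\otimes(P_{k/t}\text{ on each other block}).$$

These measures have the same total weight, so normalizing them changes no ratio. They have three properties.

**They have the same statistics of order $\ell r$.** Consider a monomial of degree at most $\ell r$. The terms $\gamma_kP_z$ contribute the same amount for every $j$. The remaining terms contribute $\sum_k\psi(k)Q(k)$, where $Q(k)$ is a product of moments of $U_k$, $P_z$, and $I_z^+-I_z$. Under $U_k$, a product of $v$ distinct variables has expectation $\binom kv/\binom tv$, which has degree $v$ in $k$. Thus $Q$ has degree at most $\ell r$, and the contribution vanishes by (8).

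**Each has a cheap plan.** For $\mu_j$, apply the cheap filters and then block $j$. A record with $k\ge1$ is dropped at cost at most $t$. A record with $k=0$ is dropped at cost at most $t+s\Delta$. In particular every record is dropped, and

$$OPT(\mu_j)\le82\cdot4^\ell\,\frac{t^2}s+t+s\Delta\le84\cdot4^\ell\,t\sqrt\Delta+\Delta.\tag{9}$$

**No plan is cheap for all of them.** The term $k=0$ has weight 1. Averaged over $j$, it is a record dropped by exactly one filter, which is uniform among $ms\ge n/4$ expensive filters. So every ordering has average cost at least $\Delta n/8$.

An optimizer that sees only the statistics has the same output distribution for all $j$. For some $j$, its ratio is therefore

$$\Omega\Big(\min\Big\{n,\ \frac{n\sqrt\Delta}{4^\ell\,t}\Big\}\Big).\tag{10}$$

It remains to choose $\ell$ and $r$ with $\ell r\ge d$, for a given $d\le n/16$. If $8d^2\le n$, take $\ell=1$ and $r=d$, so that $t=4d^2$. Otherwise, take $r=\lfloor n/(16d)\rfloor$ and $\ell=\lceil d/r\rceil$. Then $1\le r\le d$, so $\ell\le2d/r\le64d^2/n$ and $t\le8dr\le n/2$. In both cases $\ell\le d$. Every ratio is at least 1, so (10) gives:

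**Theorem 3.** *For $1\le d\le n/16$, every randomized optimizer that sees only the order-$d$ statistics has ratio $\Omega(R_{128}(n,d,\Delta))$, even if all costs are in $\{1,\Delta\}$.*

## 7 Extension to All Linear Synopses

We hide each filter in a group of $b$ predicates. Fix an integer $1\le b'<b$, and let

$$\theta=b'/b,\qquad\kappa=(b-1)\theta(1-\theta).$$

Let $Y\subset\{0,1\}^{nb}$ be the set of records with exactly $b'$ ones in each of the $n$ groups. A vector $V=(v_1,\dots,v_n)\in\{1,\dots,b\}^n$ selects one predicate from each group.

For a distribution $\mu$ on $\{0,1\}^n$, define $\mu^V$ by drawing $x$ from $\mu$ and then drawing $y\in Y$ uniformly subject to $y_{i,v_i}=x_i$ for all $i$. The selected predicates then have joint distribution $\mu$.

**Lemma 6.** *Let $\mu_1,\dots,\mu_m$ be probability distributions with the same order-$d$ statistics, and suppose $\kappa\ge1$. For any $M$ functions on $Y$, there are a selection $V$ and nonnegative measures $\xi_1,\dots,\xi_m$ on $Y$ such that:*

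1. *each of the $M$ functions has the same integral under all the measures $\mu_j^V+\xi_j$;*
2. *the $\xi_j$ have the same total weight, which is at most $2m\sqrt{(M+1)\kappa^{-d}}$.*

*Proof.* We take densities, norms, and inner products with respect to the uniform distribution on $Y$. Let

$$\chi_{i,v}=\frac{y_{i,v}-\theta}{\theta(1-\theta)},\qquad\chi_{S,V}=\prod_{i\in S}\chi_{i,v_i}.$$

Conditioning on $y_{i,v_i}=x_i$ multiplies the density by $1+(x_i-\theta)\chi_{i,v_i}$. The density of $\mu_j^V-\mu_1^V$ is therefore

$$e_j^V=\sum_{|S|>d}a_{j,S}\,\chi_{S,V},\qquad a_{j,S}=(\mu_j-\mu_1)\Big[\prod_{i\in S}(x_i-\theta)\Big].$$

The terms with $|S|\le d$ vanish by assumption, and $|a_{j,S}|\le2$.

For each $i$ we have $\sum_v\chi_{i,v}=0$ on $Y$. The Gram matrix of $\chi_{i,1},\dots,\chi_{i,b}$ has diagonal entries $(b-1)/\kappa$ and off-diagonal entries $-1/\kappa$, so its norm is $b/\kappa$. The Gram matrix of the $b^{|S|}$ functions $\chi_{S,V}$ is a tensor power of this matrix and has norm $(b/\kappa)^{|S|}$.

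Let $f_S$ denote the projection of a function $f$ onto the span of these $b^{|S|}$ functions. For a uniformly random $V$,

$$\mathbb E_V\langle f,\chi_{S,V}\rangle^2\le\kappa^{-|S|}\,\|f_S\|_2^2.$$

The spans for different $S$ are orthogonal, because the groups are independent and each $\chi_{i,v}$ has mean zero. Moreover, $\mathbb E_V\langle f,\chi_{S,V}\rangle\langle f,\chi_{S',V}\rangle=0$ for $S\ne S'$. To see this, average over $v_i$ for an index $i$ that lies in exactly one of the two sets. Hence

$$\mathbb E_V\langle f,e_j^V\rangle^2\le4\kappa^{-d}\,\|f\|_2^2.$$

Let $\Pi$ be the orthogonal projection onto the span of the $M$ functions and the constant function. Summing over an orthonormal basis of this span gives $\mathbb E_V\|\Pi e_j^V\|_2^2\le4(M+1)\kappa^{-d}$. Since $\|\cdot\|_1\le\|\cdot\|_2$, some $V$ satisfies

$$\sum_j\|\Pi e_j^V\|_1\le2m\sqrt{(M+1)\kappa^{-d}}.$$

Fix this $V$, and let $\xi_j$ have the nonnegative density $\sum_k|\Pi e_k^V|-\Pi e_j^V$. Since $\langle1,\Pi e_j^V\rangle=\langle1,e_j^V\rangle=0$, claim 2 holds. The density of $\mu_j^V+\xi_j$ depends on $j$ only through the summand $e_j^V-\Pi e_j^V$. This summand is orthogonal to all $M$ functions, which proves claim 1. ∎

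Now let $N\ge n^2$ and $1\le d\le n/576$, and consider any synopsis of size $M\le N^d$. We may assume that $n$ exceeds a fixed constant, since otherwise the desired bound is trivial.

Take the relations of Section 6 for order $d'=36d\le n/16$, normalized to be distributions. Use the cost $\Delta'=\min\{\Delta,n^216^\ell\}$ in place of $\Delta$. This does not change (10), because $t\le n$.

Apply Lemma 6 with order $d'$, $b=\lfloor N/n\rfloor$, and $b'=\lfloor b/2\rfloor$. The $N-nb$ unused predicates never drop a record. For large $n$ we have $\kappa\ge N^{1/3}$, $256\le N^{1/6}$, and $8n^8\le N^5$. Since $m\le n$ and $\ell\le d'$, the common weight $\zeta$ of the $\xi_j$ satisfies

$$(n\Delta'\zeta)^2\le8n^8\cdot256^{d'}\cdot N^{d-d'/3}\le N^{5+d-d'/6}\le1.$$

Let the query consist of the predicates selected by $V$. Adding $\xi_j$ does not decrease the cost of any ordering. It increases the optimum by at most $n\Delta'\zeta\le1\le OPT(\mu_j)$. After a common normalization, the $m$ relations $\mu_j^V+\xi_j$ have identical synopses. The argument of Section 6.3 thus applies with the loss of a factor 2, and gives ratio $\Omega(R_{128}(n,36d,\Delta))$.

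The order-$d$ statistics of all $N$ predicates form a synopsis of size at most $N^d$. Together with Theorem 2, we obtain:

**Theorem 4.** *There is a constant $A$ such that the following holds for ad hoc queries with $n$ out of $N\ge n^2$ predicates and costs in $[1,\Delta]$. For $1\le d\le n/576$, every linear synopsis of size at most $N^d$, with any randomized optimizer, has ratio $\Omega(R_A(n,d,\Delta))$. For $1\le d\le\sqrt n$, the best ratio among such synopses is*

$$\Theta\big(n\cdot\min\{1,\sqrt\Delta/d^2\}\big),$$

*and the order-$d$ statistics attain it.*

## 8 Continuous Queries

We now let the synopsis depend on the query, and assume unit costs.

### 8.1 Stratified Selectivities

Knowing the query lets the synopsis use $|x|$, the number of the query's filters that drop a record. We store the order-$d$ statistics separately for each value of $|x|$. This synopsis has size $n^{O(d)}$. It determines $\mu[f]$ whenever $f$ agrees with a polynomial of degree at most $d$ on each level $|x|=k$.

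Fix an integer $1\le D\le n$. Run the first stage, let $W$ be its envelope, and recall that $\omega=\mu[W]=O(OPT/D)$. Call a record *light* if $|x|\le D$ and *heavy* otherwise. We form three lists of all the filters and append them in round-robin fashion, skipping repeats. A survivor of the first stage then pays at most three times the earliest position at which any list drops it.

**The first list** is that of Section 5.1, with $\nu$ equal to $W\mu$ restricted to the light records, $L=D$, and $\eta=1/n$. By Lemma 3 and (6), its cost on the light survivors is at most

$$16\,\nu[T]+n\cdot5\eta\|\nu\|=O(OPT).$$

**The second list** uses $p$ from Lemma 1(a) with $L=D$ and $\epsilon=1/2$. It is built greedily, without repetition, using the score

$$\sum_{x\text{ heavy}}\mu(x)\,W(x)\,x_i\cdot\frac D{|x|}\cdot4\,p\Big(\frac{hD}{|x|}\Big)^2.$$

Here $h=h(x)$ counts the earlier entries of this list that drop $x$. Since $h\le|x|$, the argument of $p$ lies in $[0,D]$.

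Let $g_u$ be the winning score at step $u=1,\dots,n$. Over all steps, a heavy record contributes at most $\mu(x)W(x)$ times

$$\frac D{|x|}\sum_{h\ge0}\frac9{(1+hD/|x|)^2}\le9\Big(\frac D{|x|}+1\Big)\le18.$$

So $\sum_ug_u\le18\omega$. Let $H_u$ be the set of heavy survivors of the first stage that pass the first $u$ entries of this list. Since $4p(0)^2\ge1$, every filter $i$ satisfies

$$\sum_{x\in H_u}\mu(x)\frac{x_i}{|x|}\le\frac{g_u}D.\tag{11}$$

**The third list** is a uniformly random ordering. A record passes its first $u$ entries with probability at most $(1-|x|/n)^u\le n/(u|x|)$.

Let $\rho=\sqrt n/D$. At most $u/\rho$ filters have $T_i\le u/\rho$. Summing (11) over these filters, the expected weight of the heavy survivors that pass $u$ entries of both the second and the third list is at most

$$\mu(T>u/\rho)+\frac nu\cdot\frac u\rho\cdot\frac{g_u}D.$$

The corresponding weight for $u=0$ is at most $OPT$. Summing over $u$, the heavy survivors pay in expectation at most three times

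$$OPT+\rho\cdot OPT+\frac{18\,n\,\omega}{\rho D}=O\Big(1+\frac{\sqrt n}D\Big)\,OPT.$$

The overall ratio is thus $O(1+\sqrt n/D)$, using order $d=O(\min\{D,\sqrt{D\log n}\})$. For $D=1$ the synopsis has polynomial size. Given a larger budget $M$, take $D$ to be a small constant times $\log^2M/\log^3n$, rounded to an integer in $[1,n]$. The ratio is then $O(1+\sqrt n\log^3n/\log^2M)$.

### 8.2 Lower Bound

The predicates that hide a filter now belong to the query, so the optimizer can use them. We make each of them drop few records.

Assume that $n$ is large, and let $n_0=\lfloor\sqrt n\rfloor-1$. Given a synopsis of size $M$, let $d=\lceil\log_2(4(M+1)n^4)\rceil$. We show that its ratio is $\Omega(n_0/d^2)$. This is trivial unless $8d^2\le n_0$.

In that case, take the relations of Section 6 on $n_0$ filters with $\Delta=1$, $\ell=1$, and $r=d$, and divide them by their common weight $Z$. By (9), their optima are $O(d^2)/Z$.

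Apply Lemma 6 with $n_0$ groups, $b=n_0+1$, and $b'=4$. The remaining $n-n_0b$ filters never drop a record. Since $\kappa\ge2$, each $\xi_j$ has weight at most $1/n$. Under $\mu_j^V$ every record is dropped by a selected filter. Placing the selected filters first therefore gives

$$OPT(\mu_j^V+\xi_j)\le OPT(\mu_j)+1\le2\,OPT(\mu_j)=O(d^2)/Z.$$

Now consider the part of $\mu_j^V$ that comes from the term $k=0$, averaged over $j$. It has weight $1/Z$. A selected filter drops a record of this part with probability at most $4/n_0$. An unselected filter does so with probability at most $b'/(b-1)=4/n_0$. So at least half of this part passes the first $\lfloor n_0/8\rfloor$ filters of any ordering.

Every ordering thus has average cost at least $n_0/(16Z)$ over the $m$ relations. Their synopses are identical, so the ratio is $\Omega(n_0/d^2)$. We have proved:

**Theorem 5.** *There is a constant $C$ such that the following holds for a fixed query with $n\ge2$ filters of uniform cost and every $M\ge n^C$. The best ratio of a randomized optimizer using a linear synopsis of size $M$ is*

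$$\Omega\Big(1+\frac{\sqrt n}{\log^2M}\Big)\qquad\text{and}\qquad O\Big(1+\frac{\sqrt n\,\log^3n}{\log^2M}\Big).$$

*Polynomial size suffices for ratio $O(\sqrt n)$. For a constant ratio, size $2^{\Omega(n^{1/4})}$ is necessary and size $2^{O(n^{1/4}\log^{3/2}n)}$ is sufficient.*

## 9 Conclusions and Future Work

We determined the trade-off between the size of a linear synopsis and the quality of the filter ordering it can guarantee. For ad hoc queries, the bounds match up to a constant factor when $d\le\sqrt n$, and also up to the constant in the exponent when $\sqrt n<d\le n/576$. For continuous queries with uniform costs, they match up to a factor $O(\log^3n)$. In both settings a constant ratio needs a synopsis of size exponential in a power of $n$, whereas $O(n^2)$ adaptively chosen selectivities give ratio 4 [12].

Several questions remain open. For continuous queries, we have not closed the logarithmic gap or determined the dependence on nonuniform costs. Our algorithms assume exact statistics, and it would be useful to know the trade-off when the statistics are noisy. Finally, our hard relations may contain exponentially many distinct records, and the best ratio for relations of bounded size may be smaller.
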